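# An elementary stability analysis of a Bertrand duopoly game with CES demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the Bertrand duopoly with CES demand, linear costs and gradient price adjustment. Li and Li obtained its local stability conditions for the substitutability degrees $\alpha=1/2$ and $\alpha=1/3$ by symbolic computation. Writing the model in terms of market shares, we give a short proof that the positive equilibrium is unique, and we obtain a necessary and sufficient condition for its linearized stability. Both results hold for every $\alpha\in(0,1)$ and all positive costs and adjustment speeds. The eigenvalues are real and smaller than one, so the equilibrium has no fold or Neimark–Sacker bifurcation. We then deduce the four theorems of Li and Li without decomposing the parameter space or testing sample points. The only long calculation is the expansion of four explicit determinants, which serves to recognize their printed polynomials. For identical marginal costs, we also show that the stability region shrinks strictly as $\alpha$ increases.

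*Keywords:* Bertrand duopoly; differentiated product; market share; local stability

## 1 Introduction

Oligopoly theory begins with Cournot, whose firms choose quantities, and Bertrand, whose firms choose prices. For price competition with differentiated goods, the static theory is well developed. Milgrom and Roberts [6] approached uniqueness of equilibrium through strategic complementarity. Gallego et al. [4] proved uniqueness, and convergence of tâtonnement, for attraction demand models. Nocke and Schutz [7] treated CES and logit pricing games as aggregative games. Expressing markups through market shares is a standard device in this literature.

When firms only follow their marginal profits in discrete time, a unique equilibrium may be unstable. Fanti and Gori [3] showed, under linear demand, that greater substitutability can destabilize a Bertrand equilibrium. Ahmed et al. [2] proposed a model with CES demand and explored it numerically.

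The closest work to ours is that of Li and Li [5], who analyzed the model of [2] for $\alpha=1/2$ and $\alpha=1/3$. Their main result is the uniqueness of the positive equilibrium together with four theorems on its local stability. Two of these assume identical costs. The other two assume identical adjustment speeds and are stated through seven polynomials $R_1,\dots,R_4,A_1,A_2,A_3$. The proofs use triangular decomposition, an algorithm for counting real solutions, iterated resultants, and a partial cylindrical algebraic decomposition with 72 sample points in all. We know of no other proof of the two theorems for unequal costs.

In this paper, we apply the market-share device to the dynamics. The equilibrium is then determined by one monotone equation, and its Jacobian matrix takes two lines to compute. This gives an exact stability criterion for all $\alpha\in(0,1)$ and all positive costs and speeds (Theorem 1). The eigenvalues are real because the two cross effects have the same sign, an argument familiar from other duopoly models (see, e.g., [1]).

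We also recover the conditions of [5] in their original form. Up to a factor of known sign, each $R_i$ is a product over the roots of one cubic or quartic. One root describes the equilibrium, and the signs contributed by the others can be read off directly. The condition involving $A_1,A_2,A_3$ follows from a trace estimate, which also shows that two of its five hypotheses are unnecessary.

Section 2 describes the model, and Section 3 treats arbitrary $\alpha$. Sections 4 and 5 derive the theorems of [5]. Section 6 concerns the effect of $\alpha$ on stability, and Section 7 concludes.

## 2 Model

Consumers maximize $q_1^\alpha+q_2^\alpha$, where $0<\alpha<1$, subject to $p_1q_1+p_2q_2=1$. Put
$$\beta=\frac{\alpha}{1-\alpha},\qquad b=1+\beta,$$
so that $\alpha=\beta/b$. The index $-i$ denotes the rival of firm $i$. Demand is $q_i=s_i/p_i$, where
$$s_i=\frac{p_{-i}^\beta}{p_1^\beta+p_2^\beta}$$
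is the market share of firm $i$. With marginal cost $c_i>0$, its profit is $\Pi_i=(1-c_i/p_i)s_i$. Prices evolve with speeds $k_i>0$ under the map
$$p_i\longmapsto p_i+k_ig_i,\qquad g_i=\frac{\partial\Pi_i}{\partial p_i},\qquad i=1,2. \tag{1}$$

Write
$$t_i=\frac{s_i}{s_{-i}}=\Big(\frac{p_{-i}}{p_i}\Big)^\beta,\qquad t=t_1=\frac1{t_2},\qquad w=s_1s_2 .$$
Since $\partial s_i/\partial p_i=-\beta w/p_i$ and $s_i=w(1+t_i)$, we have
$$g_i=\frac{w}{p_i^2}\,\big[c_i(b+t_i)-\beta p_i\big]. \tag{2}$$
Thus (1) is map (3) of [5]. The displayed specialization (4)–(5) of [5] has a stray factor $2$ in its first terms. The theorems there concern the correct map.

By an *equilibrium* we mean a fixed point with $p_1,p_2>0$. As in [5], it is called *locally stable* if both eigenvalues of the Jacobian matrix have modulus less than one. This implies local asymptotic stability.

## 3 Arbitrary $\alpha$

**Proposition 1.** *For all $\alpha\in(0,1)$ and $c_i,k_i>0$, map (1) has exactly one equilibrium. It is given by $p_i=c_i(b+t_i)/\beta$, where $t$ is the unique positive solution of*
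$$t^{1/\beta}\,\frac{b+t}{b+1/t}=\frac{c_2}{c_1}. \tag{3}$$

*Proof.* By (2), the equilibrium equations are $p_i=c_i(b+t_i)/\beta$. These prices satisfy $p_2/p_1=t^{1/\beta}$ exactly when (3) holds. The left side of (3) increases strictly and continuously from $0$ to $\infty$. ∎

From now on, $p_i,s_i,t,w$ take their equilibrium values. Define $a_i=bc_is_i/p_i^3$ and
$$\lambda_\pm=\frac12\Big(k_1a_1+k_2a_2\pm\sqrt{(k_1a_1-k_2a_2)^2+4\alpha^2w\,k_1k_2a_1a_2}\Big).$$

**Theorem 1.** *For all $\alpha\in(0,1)$ and $c_i,k_i>0$, the eigenvalues at the equilibrium are $1-\lambda_\pm$, and $0<\lambda_-<\lambda_+$. Hence the equilibrium is locally stable if and only if $\lambda_+<2$.*

*Proof.* The bracket in (2) vanishes at the equilibrium, so only the bracket has to be differentiated. Using $\beta p_i=c_i(b+t_i)$, $w(1+t_i)=s_i$ and $wt_i=s_i^2$, we get
$$\frac{\partial g_i}{\partial p_i}=-\frac{w(\beta c_it_i+\beta p_i)}{p_i^3}=-a_i,\qquad 
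\frac{\partial g_i}{\partial p_{-i}}=\frac{\beta c_iwt_i}{p_i^2p_{-i}}=\alpha s_ia_i\frac{p_i}{p_{-i}} .$$
If $J$ is the Jacobian matrix of (1), it follows that
$$\operatorname{Tr}(I-J)=k_1a_1+k_2a_2>0,\qquad \operatorname{Det}(I-J)=k_1k_2a_1a_2(1-\alpha^2w)>0 .$$
So $I-J$ has the eigenvalues $\lambda_\pm$. They are real and distinct, and both are positive because their sum and product are. ∎

*Remark 1.* The only possible eigenvalue on the unit circle is $-1$. The equilibrium therefore has no fold or Neimark–Sacker bifurcation, and it loses stability only at $\lambda_+=2$, where a period-doubling bifurcation may occur. Like [5], we do not examine the nondegeneracy of that bifurcation. Section 6 of [5] interprets one simulation as a Neimark–Sacker bifurcation of the equilibrium itself. Theorem 1 excludes that interpretation, but says nothing about bifurcations of 2-cycles.

### 3.1 The special case of $c_1=c_2$

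**Corollary 1.** *Let $c_1=c_2=c$. The equilibrium is $p_1=p_2=c(2-\alpha)/\alpha$. It is locally stable if and only if*
$$c^2>\Theta(\alpha):=\frac{\alpha^3\Big(k_1+k_2+\sqrt{(k_1-k_2)^2+\alpha^2k_1k_2}\Big)}{8(1-\alpha)(2-\alpha)^3},$$
*and $\lambda_+=2$ exactly when $c^2=\Theta(\alpha)$.*

*Proof.* Here $t=1$, $w=1/4$ and $a_1=a_2=\alpha^3/\big(2(1-\alpha)(2-\alpha)^3c^2\big)$. Hence $\lambda_+=2\Theta(\alpha)/c^2$. ∎

### 3.2 The special case of $k_1=k_2$

Theorem 1 settles the stability question. We now prepare its translation into the polynomial conditions of [5]. Let $k_1=k_2=k$, and put
$$r=\frac{c_2}{c_1},\qquad x=\frac{k}{c_1c_2},\qquad y=t+\frac1t\ge2,\qquad v=\frac{p_1p_2}{c_1c_2}=\frac{b^2+1+by}{\beta^2}.$$
Then
$$w=\frac1{y+2}=\frac{b}{\beta^2(v-1)},\qquad \frac{c_1c_2}{p_i^2}=\frac{t_i^{1/\beta}}{v},\qquad \frac{c_i}{p_i}=\frac{b+1/t_i}{\beta v}.$$
Substituting in the trace and determinant above gives $\lambda_++\lambda_-=xT$ and $\lambda_+\lambda_-=x^2D$, where
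$$T=\frac{b}{\beta v^2}\cdot\frac{t^{1/\beta}(bt+1)+t^{-1/\beta}(b+t)}{1+t},\qquad D=\frac{b^2w(1-\alpha^2w)}{v^3}. \tag{4}$$
Finally, let
$$P=4-2xT+x^2D,\qquad Q=T-xD .$$

**Lemma 1.** *Let $k_1=k_2$. The equilibrium is locally stable if and only if $P>0$ and $Q>0$. If it is not locally stable, then $x>2/T$.*

*Proof.* We have $P=(2-\lambda_+)(2-\lambda_-)$ and $xQ=1-(1-\lambda_+)(1-\lambda_-)$. So $P>0$ means that $\lambda_\pm$ both lie in $(0,2)$, in which case $Q>0$, or both exceed $2$, in which case $Q<0$. The last claim follows from $xT>\lambda_+$. ∎

Below, $\operatorname{res}(F,H)$ is the Sylvester resultant with respect to $v$. For monic $F$, it equals $\prod_jH(v_j)$, where $v_j$ runs over the complex roots of $F$ with multiplicity.

## 4 $\alpha=1/2$

### 4.1 The special case of $c_1=c_2$

Corollary 1 and Remark 1 give Theorem 1 of [5], together with its converse.

**Theorem 2.** *Let $\alpha=1/2$ and $c_1=c_2=c$. The equilibrium $(3c,3c)$ is locally stable if and only if*
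$$c^2>\frac{2k_1+2k_2+\sqrt{4k_1^2-7k_1k_2+4k_2^2}}{216}.$$
*At equality one eigenvalue is $-1$, and period doubling is the only possible type of bifurcation of the equilibrium.*

### 4.2 The general case

Let $k_1=k_2=k$. Here $\beta=1$, $b=2$ and $v=2y+5$, so (4) becomes
$$T=\frac{2(2y-1)}{v^2}=\frac{2(v-6)}{v^2},\qquad D=\frac{4(2v-3)}{v^3(v-1)^2}. \tag{5}$$
We regard $T,D,P,Q$ as rational functions of $v$, and write $v_0\ge9$ for the equilibrium value of $v$.

By (3), $r=t^2(t+2)/(2t+1)$, so $r+1=(t+1)(t^2+t+1)/(2t+1)$. Hence
$$\sigma:=\frac{(r+1)^2}{r}=\frac{(y+2)(y+1)^2}{v_0}.$$
In other words, $v_0$ is a root of
$$F(v)=(v-1)(v-3)^2-8\sigma v=v^3-7v^2+(15-8\sigma)v-9 .$$

The polynomials $R_1,R_2$ of [5] are the expanded forms (see the Appendix) of
$$R_1=\frac{(c_1c_2)^8}{3}\operatorname{res}\Big(F,\tfrac14v^3(v-1)^2P\Big),\qquad 
R_2=\frac{(c_1c_2)^5}{24}\operatorname{res}\Big(F,\tfrac12v^3(v-1)^2Q\Big). \tag{6}$$
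The next statement is Theorem 2 of [5] and its converse.

**Theorem 3.** *Let $\alpha=1/2$ and $k_1=k_2$. The equilibrium is locally stable if and only if $R_1>0$ and $R_2>0$.*

*Proof.* Let $v_1,v_2$ be the other roots of $F$. Since $\prod_jv_j^3(v_j-1)^2=9^3(8\sigma)^2>0$, the numbers $R_1$ and $R_2$ are positive multiples of $\prod_jP(v_j)$ and $\prod_jQ(v_j)$, respectively.

We have $v_1+v_2=7-v_0\le-2$ and $0<v_1v_2=9/v_0\le1$, so $v_1$ and $v_2$ are real and negative. For $v<0$, (5) gives $T<0<D$, and hence $P>0>Q$. Thus $R_1$ has the sign of $P(v_0)$, and $R_2$ has the sign of $Q(v_0)$. Lemma 1 finishes the proof. ∎

## 5 $\alpha=1/3$

### 5.1 The special case of $c_1=c_2$

Corollary 1 and Remark 1 likewise give Theorem 3 of [5] and its converse.

**Theorem 4.** *Let $\alpha=1/3$ and $c_1=c_2=c$. The equilibrium $(5c,5c)$ is locally stable if and only if*
$$c^2>\frac{3k_1+3k_2+\sqrt{9k_1^2-17k_1k_2+9k_2^2}}{2000}.$$
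*At equality one eigenvalue is $-1$, and period doubling is the only possible type of bifurcation of the equilibrium.*

### 5.2 The general case

Let $k_1=k_2=k$ and $c_1\ne c_2$. Here $\beta=1/2$, $b=3/2$ and $v=6y+13$, with equilibrium value $v_0>25$. Formula (4) becomes
$$T=\frac{3(3y^2-y-5)}{2v^2}=\frac{v^2-28v+135}{8v^2},\qquad D=\frac{9(3v-5)}{2v^3(v-1)^2}. \tag{7}$$

By (3), $r=t^3(2t+3)/(3t+2)$, so $r-1=(t^2-1)(2t^2+3t+2)/(3t+2)$. Hence
$$\delta:=\frac{(r-1)^2}{r}=\frac{(y^2-4)(2y+3)^2}{v_0}>0,$$
and $v_0$ is a root of
$$G(v)=(v-1)(v-25)(v-4)^2-324\,\delta v .$$

The polynomials $R_3,R_4$ of [5] are the expanded forms of
$$R_3=-\frac{(c_1c_2)^{10}}{2099520}\operatorname{res}\big(G,4v^3(v-1)^2P\big),\qquad 
R_4=\frac{(c_1c_2)^{6}}{33592320}\operatorname{res}\big(G,8v^3(v-1)^2Q\big). \tag{8}$$
Put $\kappa=k/c_1^2=rx$. After collecting a cube in $A_2$ and in $A_3$, the remaining polynomials of [5] read
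$$\begin{aligned}
\frac{A_1}{c_1^2}&=243+352r-9\kappa,\\
\frac{A_2}{c_1^6k}&=(27+12r-\kappa)^3+r\Big(5508\kappa-43740-8640r-\frac{8000r^2}{\kappa}\Big),\\
\frac{A_3}{c_1^4c_2^3}&=-1458\,r(x-12)^3+\big(387x^3+98966x^2+5126856x+84096\big)\\
&\quad-\frac{25272x^2+3576744x-3708504}{r}-\frac{72171x+12171384}{r^2}+\frac{12754584}{r^3}.
\end{aligned}$$

The next statement contains Theorem 4 of [5], whose second alternative also requires $R_3<0$ and $R_4>0$.

**Theorem 5.** *Let $\alpha=1/3$, $k_1=k_2$ and $c_1\neq c_2$. Each of the following conditions implies that the equilibrium is locally stable:*

1. *$R_3>0$ and $R_4>0$;*
2. *$A_1>0$, $A_2<0$ and $A_3>0$.*

*Proof.* Suppose that the equilibrium is not locally stable. By (7), $T(v_0)<1/8$, so Lemma 1 gives
$$x>2/T(v_0)>16. \tag{9}$$
We show that neither condition can hold.

*Condition 1.* The roots of $G$ are the solutions of
$$\varphi(v):=(1-1/v)(v-25)(v-4)^2=324\,\delta .$$
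We have $\varphi\le0$ on $(-\infty,0)\cup[1,25]$. Inspecting the factors shows that $\varphi$ falls from $\infty$ to $0$ on $(0,1)$ with $\varphi'<0$, and that $\varphi'>0$ on $(25,\infty)$. So $G$ has two simple real roots, $v_0$ and $v_1\in(0,1)$, and a nonreal pair $v_2,\bar v_2$.

The product of $v^3(v-1)^2$ over the four roots is $400^3(324\delta)^2>0$. Thus $R_3$ and $R_4$ are positive multiples of
$$-P(v_0)P(v_1)|P(v_2)|^2\qquad\text{and}\qquad Q(v_0)Q(v_1)|Q(v_2)|^2,$$
respectively. By (7), $T(v_1)>1/8$ and $D(v_1)<0$. With (9), this gives $P(v_1)<0<Q(v_1)$. Condition 1 would therefore force $P(v_0)>0$ and $Q(v_0)>0$, contrary to Lemma 1.

*Condition 2.* For $v\ge25$, formula (7) gives
$$(v-19)\Big(\frac2{T(v)}-12\Big)-540=\frac{4v(v-35)^2+2216v-42120}{v^2-28v+135}>0 .$$
Since $v_0-19=6(y-1)\le6\max(t,1/t)$, inequality (9) yields
$$x>12+90\min(t,1/t). \tag{10}$$
Assume $A_1>0$, so that $\kappa<27+40r$. It suffices to prove that $A_3<0$ if $r>1$, and that $A_2>0$ if $r<1$.

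Let $r>1$. Then $t>1$ and $r>2t^3/3$, so (10) gives
$$r(x-12)^3>486000.$$
From $x<40+27/r<67$ we get $r>486000/55^3>2.7$, and hence $x<50$. In the formula for $A_3$, the first term is therefore below $-7\cdot10^8$, and the cubic in parentheses is below $6\cdot10^8$. The last three terms have a negative sum because $x>16$ and $r>1$. Thus $A_3<0$.

Let $r<1$. Then $r<t<1$, so (9) and (10) give $\kappa>16r$ and $\kappa>12r+90r^2$. The first bound implies $8640r+8000r^2/\kappa<648\kappa$. With $d=27+12r-\kappa$, we obtain
$$\frac{A_2}{c_1^6k}>d^3+4860\,r(\kappa-9).$$
The right side is positive in each of three cases.

- If $\kappa>27$, then $d>-28r$ gives $d^3>-28^3r$, and $28^3<4860\cdot18$.
- If $9\le\kappa\le27$, then $d>0$ and the second term is nonnegative.
- If $\kappa<9$, then $12r+90r^2<9$ gives $r<1/3$. Hence $d^3>(27-\kappa)^3\ge2187(9-\kappa)>4860\,r(9-\kappa)$.

Thus $A_2>0$. ∎

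*Remark 2.* If $-1$ is an eigenvalue, then $P(v_0)=0$. By (6) and (8), period doubling can therefore occur only on $R_1=0$ or $R_3=0$, respectively, as found in Propositions 2 and 4 of [5]. By Remark 1, the Neimark–Sacker bifurcations left possible by those propositions do not occur.

## 6 Influence of the Substitutability Degree

Proposition 5 of [5] compares $\alpha=1/3$ with $\alpha=1/2$ for identical costs. Corollary 1 extends the comparison to any two degrees.

**Proposition 2.** *Let $c_1=c_2=c$ and $0<\alpha<\alpha'<1$. In the space of parameters $(c,k_1,k_2)$, the stability region for $\alpha'$ is strictly contained in that for $\alpha$.*

*Proof.* The numerator of $\Theta$ increases strictly with $\alpha$, and its denominator is positive and decreasing. So $\Theta(\alpha)<\Theta(\alpha')$. ∎

Some restriction on the costs is needed, since Section 5 of [5] gives an example with $c_1\ne c_2$ in which the inclusion fails.

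## 7 Concluding Remarks

For the CES duopoly with linear costs, the factorization (2) of marginal profit gives both the uniqueness of the equilibrium and the criterion $\lambda_+<2$, for every $\alpha\in(0,1)$. The polynomial conditions of [5] are long because eliminating the equilibrium also brings in negative and complex solutions of the equilibrium equations. Once those solutions are located, their effect on the signs is easy to determine. Our results are local, and they do not address the periodic and chaotic dynamics seen in the simulations of [2, 5].

## Appendix

We record the expansions of (6) and (8), which identify these expressions with the polynomials printed in [5]. This is a mechanical evaluation of four determinants, and Sections 3 and 6 do not depend on it.

Let $H_1,\dots,H_4$ be the second arguments of the four resultants. The Sylvester matrices are formed from the following coefficient rows, in decreasing powers of $v$:
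$$\begin{aligned}
F&:\ (1,\,-7,\,15-8\sigma,\,-9),\\
H_1&:\ (1,\,-2-x,\,1+8x,\,-13x,\,6x+2x^2,\,-3x^2),\\
H_2&:\ (1,\,-8,\,13,\,-6-4x,\,6x),\\
G&:\ (1,\,-34,\,249,\,-616-324\delta,\,400),\\
H_3&:\ (16-x,\,30x-32,\,16-192x,\,298x,\,54x^2-135x,\,-90x^2),\\
H_4&:\ (1,\,-30,\,192,\,-298,\,135-108x,\,180x).
\end{aligned}$$
Here $\sigma=r+r^{-1}+2$ and $\delta=r+r^{-1}-2$. Write $[e_0,\dots,e_n]$ for $e_0+\sum_{j=1}^n e_j(r^j+r^{-j})$. The expansions are
$$\begin{aligned}
\frac{R_1}{(c_1c_2)^8}={}&[93312,\,62208,\,15552]\\
&+[436608,\,541440,\,576576,\,327168,\,73728]\,x\\
&+[3825168,\,2855520,\,1163712,\,284160,\,94208,\,32768]\,x^2\\
&+[494368,\,610976,\,644608,\,359936,\,77824]\,x^3\\
&+[114600,\,70360,\,4544,\,-12288,\,-4096]\,x^4\\
&-[4488,\,3232,\,1024]\,x^5+[61,\,32]\,x^6,
\end{aligned}$$

$$\begin{aligned}
\frac{R_2}{(c_1c_2)^5}={}&[16560,\,12960,\,5832,\,1152]+[5836,\,6224,\,5920,\,3584,\,1024]\,x\\
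&+[2244,\,1616,\,512]\,x^2-[61,\,32]\,x^3,
\end{aligned}$$

$$\begin{aligned}
\frac{R_3}{(c_1c_2)^{10}}={}&[-1258291200000,\,838860800000,\,-209715200000]\\
&+[7806792499200,\,-9178054656000,\,9284105011200,\\
&\qquad -5170397184000,\,1160950579200]\,x\\
&+[-74841436780544,\,56911413825536,\,-24562717922304,\\
&\qquad 6377496477696,\,-1827529703424,\,626913312768]\,x^2\\
&+[10570707526656,\,-12871123435008,\,13848228389376,\\
&\qquad -8446241806848,\,2268751389696,\,-117546246144]\,x^3\\
&+[-2639431381760,\,1762366805056,\,-389232360000,\\
&\qquad -79144786368,\,23872802112,\,7346640384]\,x^4\\
&+[-51945109632,\,33853070112,\,-6359031360,\\
&\qquad -2281361760,\,444048480,\,-153055008]\,x^5\\
&+[-377249916,\,239834412,\,-65578896,\,36636624]\,x^6\\
&+[-951468,\,1023534,\,-669222]\,x^7+[-4031,\,2187]\,x^8,
\end{aligned}$$

$$\begin{aligned}
\frac{R_4}{(c_1c_2)^6}={}&[175575600,\,-187523100,\,166819500,\,-84798900,\,17714700]\\
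&+[-136123200,\,106503012,\,-70683840,\,70441812,\,-55506060,\,19131876]\,x\\
&+[19286271,\,-24625107,\,23480604,\,-9159156]\,x^2\\
&+[475734,\,-511767,\,334611]\,x^3+[4031,\,-2187]\,x^4 .
\end{aligned}$$

With $r=c_2/c_1$ and $x=k/(c_1c_2)$, these agree term by term with the Appendix of [5].
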